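# Deterministic incremental algorithms for sums of convex functions: nearly tight lower bounds in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors in the dimension, how many component evaluations a deterministic algorithm needs in order to minimize the average of $m$ convex Lipschitz functions of $n$ variables to accuracy $\varepsilon$. The algorithm may select the components adaptively and evaluate them by subgradients or by arbitrary Bregman proximal steps. The known lower bound $\Omega(m/\varepsilon)$ requires a dimension of order $m/\varepsilon$, which excludes the usual situation $m\gg n$. We prove it in dimension $O(\varepsilon^{-1}\log\varepsilon^{-1})$, for every $m\ge2$. For $\varepsilon\le n^{-2}$ and $m\le n^n$ we prove the lower bound $\Omega(mn\log(1/\varepsilon)/\log n)$. A cutting plane method that ignores the sum structure is therefore optimal within a factor $\log n$. For quadratic components and $\varepsilon\le n^{-3}$ the complexity is $\Theta(mn)$. In this oracle model, any larger worst-case gain from incremental evaluation has to come from randomization.

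**Keywords.** finite sums; incremental algorithms; oracle complexity; resisting oracle; random sweeping

**AMS subject classification.** 90C25, 90C60, 68Q17

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in B}\ F(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where $B$ is the Euclidean unit ball of $\mathbb R^n$ and the components $f_i$ are convex. When $m$ is large, one prefers *incremental* algorithms, which evaluate one component at a time [11, 12]. Boţ and Böhm [4] studied incremental mirror descent with random sweeping and Bregman proximal steps. They compared a non-incremental, a deterministic incremental and a stochastic version, and the stochastic one won in both of their applications. We ask whether a better designed deterministic algorithm could also profit from the sum structure.

Woodworth and Srebro [18], improving on [1], answered this question in very high dimension: deterministic algorithms with subgradient and proximal evaluations need $\Theta(m/\varepsilon)$ calls. Their adversary chooses each new direction orthogonal to all earlier queries, so the dimension must be of the order of the *total number of calls*. For $m>n$, as in both applications in [4], the argument does not survive a single pass through the data.

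Other techniques do not fill this gap. Approximate orthogonality, as used for parallel algorithms [5, 13], supports about $n^{1/3}$ or $n^{1/2}$ successive directions. The bounds in [3] are restricted to oblivious linear iterative schemes, and recent bounds such as [19] use a span condition and a growing dimension. In dimension $n$, the center of gravity method needs $O(mn\log(1/\varepsilon))$ calls, while the classical lower bound is $\Omega(n\log(1/\varepsilon))$, see [14]. Dong et al. [9] improve the upper bound when each component depends on few variables, and point out that their count equals that of cutting planes otherwise. A gap between deterministic and randomized protocols is known for the communication complexity of solving linear systems exactly [17], which is a different model.

Let $N(m,n,\varepsilon)$ be the deterministic complexity of (1) for 1-Lipschitz components. We obtain the following lower bounds for all $m\ge2$ and $n\ge n_0$. Here $n_0$ and $\varepsilon_0$ are absolute constants, and absolute constant factors are omitted.

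| accuracy | lower bound (this paper) | known upper bound |
|---|---|---|
| $(\log n)/n\le\varepsilon\le\varepsilon_0$ | $m/\varepsilon$ | $m/\varepsilon$ |
| $n^{-2}\le\varepsilon\le(\log n)/n$ | $mn/\log n$ | $mn\log n$ |
| $\varepsilon\le n^{-2}$, with $m\le n^n$ | $mn\log(1/\varepsilon)/\log n$ | $mn\log(1/\varepsilon)$ |

All three upper bounds are attained by non-incremental algorithms.

The difficulty is that an algorithm can query different components at different points, and thereby imitate random exploration. After a few calls no direction is orthogonal to all queries. Each single component, however, has seen only few points. We therefore give each component its own version of every link in the chain construction of [15, 18]. These versions must average to the intended link, whichever components the algorithm has left unqueried. They must also lie in one small subspace, since otherwise they would constrain every direction. Two results from linear algebra make it possible to meet both requirements.

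Section 2 contains the oracle model and these two results. In Section 3 we construct the resisting oracle and prove the first two rows of the table. Section 4 repeats the construction at smaller and smaller scales and proves the third row. In Section 5 we treat least squares problems and compare the bounds with random sweeping.

## 2 The oracle model and two results from linear algebra

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $P_Q$ for the orthogonal projection onto a subspace $Q$, and $t_+:=\max\{t,0\}$. Eigenvalues $\lambda_1\le\lambda_2\le\dots$ are listed increasingly. A *Gaussian* vector or matrix has independent standard normal entries.

**Problem 2.1.** *Solve (1), where $m\ge2$ and the functions $f_i:\mathbb R^n\to\mathbb R$ are convex and 1-Lipschitz continuous.*

**Definition 2.2.** A *probe* is a map $\pi$ that assigns a point of $\mathbb R^n$ to every convex function $f:\mathbb R^n\to\mathbb R$ in such a way that

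$$\tilde f\ge f\ \text{ and }\ \tilde f(\pi(f))=f(\pi(f))\quad\Longrightarrow\quad\pi(\tilde f)=\pi(f).$$

A *call* is a pair $(i,\pi)$. Its reply consists of the *contact point* $q=\pi(f_i)$, the value $f_i(q)$ and the subdifferential $\partial f_i(q)$. A *deterministic algorithm* chooses each call, and finally an output $\hat x\in\mathbb R^n$, as an arbitrary function of the earlier replies. Its *error* is $F(\hat x)-\min_BF$. We let $N(m,n,\varepsilon)$ be the least number of calls with which some deterministic algorithm has error at most $\varepsilon$ on every instance of Problem 2.1.

**Example 2.3.** *A constant map is a probe. It gives the usual subgradient oracle.*

**Example 2.4.** *For a proper, lower semicontinuous and strongly convex function $H$, a vector $y$ and $t>0$, the map*

$$f\mapsto\operatorname*{arg\,min}_x\{tf(x)+H(x)-\langle y,x\rangle\}$$

*is a probe. Indeed, raising a function away from its unique minimizer does not move the minimizer. Thus all Bregman proximal steps are allowed, and $H$ may change from call to call.*

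For $\varepsilon\le1/2$ one has, with an absolute constant $C$,

$$N(m,n,\varepsilon)\le Cm\min\{1/\varepsilon,\ n\log(1/\varepsilon)\}.\tag{2}$$

The first bound is obtained by applying the accelerated gradient method to the average of the Moreau envelopes [18], and uses proximal steps. The second is obtained by the center of gravity method [14], and uses only values and subgradients.

Our first lemma says that a few random columns repair the damage done to a matrix by an arbitrary new row. An *elementary change* of a linear map $T$ between Euclidean spaces either appends one row to it, or restricts it to a subspace of codimension at most one.

Fix an integer $p\ge1$ and put $b:=3p+1$. For a positive semidefinite matrix $W$ of any size define

$$\Psi_0(W):=(\operatorname{tr}W^{-1})^p,\qquad\Psi_{r+1}(W):=\mathbb E\,\Psi_r\big((W\oplus0)+GG^T\big).$$

Here $W\oplus0$ is $W$ with one additional zero row and column, and $G$ is a Gaussian matrix with $b$ columns and the appropriate number of rows. We set $\Psi_0(W)=+\infty$ for singular $W$, and $\Psi_0(\emptyset)=0$ for the empty matrix.

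**Lemma 2.5.** *Let $r\ge0$.*

*(i) If $T'$ arises from $T$ by an elementary change, then $\mathbb E\,\Psi_r(T'T'^T+GG^T)\le\Psi_{r+1}(TT^T)$.*

*(ii) $\Psi_r(\emptyset)\le\mathrm e\,r$.*

*Proof.* (i) For matrices of sizes $d$ and $d^\circ$, write $W\trianglerighteq W^\circ$ if $d\le d^\circ$ and $\lambda_j(W)\ge\lambda_j(W^\circ)$ for all $j\le d$. Call $\Psi$ *monotone* if this relation implies $\Psi(W)\le\Psi(W^\circ)$. Such a function depends only on the spectrum. We claim that, for monotone $\Psi_r$ and $W\trianglerighteq W^\circ$,

$$\mathbb E\,\Psi_r(W+GG^T)\le\mathbb E\,\Psi_r(W^\circ+G^\circ G^{\circ T}).\tag{3}$$

By rotation invariance we may take both matrices diagonal with increasing entries. We may also let $G$ consist of the first $d$ rows of $G^\circ$. Then $W+GG^T$ dominates the leading $d\times d$ block of $W^\circ+G^\circ G^{\circ T}$ in the Loewner order. Cauchy's interlacing theorem gives $W+GG^T\trianglerighteq W^\circ+G^\circ G^{\circ T}$, which proves (3).

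The function $\Psi_0$ is monotone, and $W\trianglerighteq W^\circ$ implies $W\oplus0\trianglerighteq W^\circ\oplus0$. By (3) and induction, every $\Psi_r$ is monotone.

Now put $W=TT^T$ and $W'=T'T'^T$. Either $W'$ is $W$ bordered by one row and column, or $W'=W-hh^T$ for a vector $h$. In both cases interlacing gives $\lambda_j(W')\ge\lambda_{j-1}(W)$, with $\lambda_0:=0$. Hence $W'\trianglerighteq W\oplus0$, and (3) proves (i).

(ii) Let $r\ge1$. Unwinding the recursion and reversing the order of rows and columns, we get $\Psi_r(\emptyset)=\mathbb E(\operatorname{tr}(AA^T)^{-1})^p$. Here $A$ has independent rows $a_1,\dots,a_r$, and $a_j$ is Gaussian in $\mathbb R^{bj}\times\{0\}$. (The spectra of such staircase matrices are studied in [6].)

Take an independent Gaussian vector $g\in\mathbb R^r$. Let $x_j$ be the least norm solution of $\langle a_l,x\rangle=g_l$, $l\le j$, and let $x_0=0$. If $a_j'$ is the part of $a_j$ orthogonal to the preceding rows, then

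$$\|x_j\|^2=\|x_{j-1}\|^2+\frac{(g_j-\langle a_j,x_{j-1}\rangle)^2}{\|a_j'\|^2}.$$

Condition on the preceding rows and right-hand sides. Then $g_j-\langle a_j,x_{j-1}\rangle$ is centered normal with variance $1+\|x_{j-1}\|^2$. It is independent of $\|a_j'\|^2$, which is a chi-square variable with $d_j=3pj+1$ degrees of freedom. Therefore $(1+\|x_{j-1}\|^2)/(1+\|x_j\|^2)$ has the conditional law $\mathrm{Beta}(d_j/2,1/2)$. Its moment of order $-p$ equals

$$\prod_{l=1}^p\Big(1+\frac1{d_j-2l}\Big)\le\exp(1/j),$$

because $d_j-2p\ge pj$. It follows that $\mathbb E\|x_r\|^{2p}\le\exp(\sum_{j\le r}1/j)\le\mathrm e\,r$. Since $\operatorname{tr}(AA^T)^{-1}=\mathbb E(\|x_r\|^2\mid A)$, Jensen's inequality completes the proof. □

The second lemma writes a vector as an average of vectors, each orthogonal to its own subspace $Q_i$, with corrections taken from the range of a fixed matrix. It is essential that $Z$ does not depend on $J$. The change of metric in the proof is a regularized subspace version of Forster's transform [10] and of the fixed point iteration for Lewis weights [7].

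**Lemma 2.6.** *Let $Q_1,\dots,Q_m\subseteq\mathbb R^n$ be subspaces of dimension at most $n/512$, let $E_1,\dots,E_m\subseteq\mathbb R^\nu$ be subspaces, and let $V\in\mathbb R^{n\times\nu}$. Suppose that the maps*

$$T_{il}:E_i\cap E_l\to Q_i+Q_l,\qquad T_{il}e:=P_{Q_i+Q_l}Ve,$$

*are surjective and satisfy, for some $\Gamma\ge1$,*

$$\frac1{m^2}\sum_{i,l=1}^m\operatorname{tr}(T_{il}T_{il}^T)^{-1}\le\Gamma n.\tag{4}$$

*Then there is a subspace $Z$ of dimension at least $3n/4$ with the following property. For every $z\in Z$ with $\|z\|^2\le2$ and every $J\subseteq\{1,\dots,m\}$ with $|J|\ge m/4$, there are $\alpha_i\in[-1,1]$ and $e_i\in E_i$ with $\|e_i\|\le1$, $i\in J$, such that*

$$w_i:=\alpha_iz+Ve_i\perp Q_i\quad\forall i\in J,\qquad\frac1m\sum_{i\in J}w_i=\frac z{800\sqrt\Gamma}.$$

*Proof.* We first find $Z$ such that, for all $z\in Z$ and all index sets $I$ with $|I|\ge m/8$, there are $\tilde e_i\in E_i$, $i\in I$, with

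$$z+V\tilde e_i\perp Q_i,\qquad\sum_{i\in I}\tilde e_i=0,\qquad\frac1{|I|}\sum_{i\in I}\|\tilde e_i\|^2\le4096\,\Gamma\|z\|^2.\tag{5}$$

*Step 1: the metric.* Let the columns of $O_i$ form an orthonormal basis of $Q_i$, and fix $\tau>0$. The map

$$M\mapsto\mathrm{Id}+\frac{32}m\sum_{i=1}^mO_i(O_i^TM^{-1}O_i+\tau\,\mathrm{Id})^{-1}O_i^T$$

is continuous, order preserving and bounded on the positive definite matrices. Its iterates, started at $\mathrm{Id}$, therefore increase to a fixed point $M\succeq\mathrm{Id}$. Put $A_i:=M^{-1/2}O_i$ and $S_i:=A_i(A_i^TA_i+\tau\,\mathrm{Id})^{-1}A_i^T$. Then $0\preceq S_i\preceq\mathrm{Id}$, $\operatorname{tr}S_i\le n/512$, and

$$\mathrm{Id}-M^{-1}=\frac{32}m\sum_{i=1}^mS_i,\qquad\|A_i^T(\mathrm{Id}-S_i)\|\le\frac{\sqrt\tau}2.\tag{6}$$

The last inequality follows from the singular value decomposition of $A_i$. By (6), $\operatorname{tr}(\mathrm{Id}-M^{-1})\le n/16$. Hence the span $Z'$ of the eigenvectors of $M$ with eigenvalue at most $2$ has codimension at most $n/8$.

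*Step 2: the corrections.* Let $R_{il}:=T_{il}^T(T_{il}T_{il}^T)^{-1}P_{Q_i+Q_l}$. This map takes values in $E_i\cap E_l$ and satisfies $R_{il}=R_{li}$ and $P_{Q_i}VR_{il}=P_{Q_i}$. Define

$$K_{il}:=R_{il}M^{-1/2}(S_l-S_i)=-K_{li},\qquad K:=\frac1{m^2}\sum_{i,l}K_{il}^TK_{il}.$$

Since $\|M^{-1/2}(S_l-S_i)\|\le1$ and $\|R_{il}\|_F^2=\operatorname{tr}(T_{il}T_{il}^T)^{-1}$, we have $\operatorname{tr}K\le\Gamma n$.

Let $z\in Z'$ and $|I|\ge m/8$. By (6), $\bar S:=|I|^{-1}\sum_{i\in I}S_i\preceq\frac14\mathrm{Id}$. Put

$$y:=M^{1/2}z,\qquad v:=(\mathrm{Id}-\bar S)^{-1}y,\qquad\tilde e_i:=\frac1{|I|}\sum_{l\in I}K_{il}v\in E_i.$$

Then $\|v\|\le2\|z\|$, and $\sum_{i\in I}\tilde e_i=0$ by antisymmetry. Moreover,

$$P_{Q_i}(z+V\tilde e_i)=P_{Q_i}M^{-1/2}\big((\mathrm{Id}-\bar S)v+(\bar S-S_i)v\big)=O_iA_i^T(\mathrm{Id}-S_i)v.$$

By (6), this vector has norm at most $\sqrt\tau\|z\|$. By convexity of the squared norm,

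$$\frac1{|I|}\sum_{i\in I}\|\tilde e_i\|^2\le64\langle v,Kv\rangle.$$

*Step 3: a bound independent of $I$.* For $Y\succeq0$ put $\Phi(Y):=\frac8m\sum_{i=1}^mS_iYS_i$. Convexity gives $\bar SY\bar S\preceq\Phi(Y)$, and (6) gives $\operatorname{tr}\Phi(Y)\le\frac14\operatorname{tr}Y$. Expanding $v=\sum_{r\ge0}\bar S^ry$ and applying the Cauchy–Schwarz inequality, we get

$$\langle v,Kv\rangle\le2\sum_{r\ge0}2^r\langle y,\bar S^rK\bar S^ry\rangle\le\langle y,\hat Ky\rangle,\qquad\hat K:=2\sum_{r\ge0}2^r\Phi^r(K).$$

The matrix $\hat K$ does not depend on $I$, and $\operatorname{tr}\hat K\le4\Gamma n$. Thus the quadratic form $z\mapsto\langle M^{1/2}z,\hat KM^{1/2}z\rangle$ on $Z'$ has trace at most $8\Gamma n$, and at most $n/8$ of its eigenvalues exceed $64\Gamma$. This yields a subspace $Z_\tau$ of dimension $\lceil3n/4\rceil$ on which (5) holds for all $I$, except for an error of at most $\sqrt\tau\|z\|$ in the orthogonality.

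Let $Z$ be a limit point of $Z_\tau$ in the Grassmannian as $\tau\to0$. Given $z\in Z$ and $I$, apply the above to $P_{Z_\tau}z$ and pass to a convergent subsequence of the bounded vectors $\tilde e_i$. This proves (5).

*Step 4: from average bounds to individual bounds.* Let $z$ and $J$ be as in the statement. Define the subspaces

$$L_i:=\{(\alpha,e)\in\mathbb R\times E_i:\ \alpha z+Ve\perp Q_i\}.$$

For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^\nu$ put $t_i:=\|P_{L_i}\xi\|$. Let $I$ consist of those $i\in J$ for which $t_i$ is at most twice its average over $J$. Then $|I|\ge m/8$. By (5), the vector $(1,0)$ is the average over $I$ of vectors $(1,\tilde e_i)\in L_i$, whose mean squared norm is at most $10^4\Gamma$. Hence

$$\xi_0\le100\sqrt\Gamma\max_{i\in I}t_i\le\frac{800\sqrt\Gamma}m\sum_{i\in J}\|P_{L_i}\xi\|.$$

The right-hand side is the support function of the compact convex set $\frac{800\sqrt\Gamma}m\sum_{i\in J}\{u\in L_i:\|u\|\le1\}$. As $\xi$ was arbitrary, this set contains $(1,0)$, which gives the required pairs $(\alpha_i,e_i)$. □

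## 3 A resisting oracle for deterministic incremental algorithms

Throughout this section $k,p\ge1$ are integers with

$$n\ge1600\,pk,\qquad\text{and}\qquad\Lambda:=2\cdot10^5\,k^{1/p}.$$

Let $\omega:\mathbb R^n\to\mathbb R$ and $\chi,\phi:\mathbb R\to\mathbb R$ be convex, where $\phi$ is differentiable at $0$ and $\phi(0)=\phi'(0)=0$. We will answer $k\lfloor m/2\rfloor$ calls consistently with an instance of the form

$$f_i(x)=\omega(x)+\chi(\langle z_1,x\rangle)+\sum_{j=1}^k\phi(\langle w_{ij},x\rangle).\tag{7}$$

The family $(w_{ij})_{i=1}^m$ is called *link $j$*.

The oracle maintains the following data, all initially empty or zero.

- For each $i$, a queue of contact points, and the span $Q_i$ of the points that have left this queue.
- A matrix $X$ with $n$ rows and a growing number $\nu$ of columns. We put $V:=X/(6\sqrt n)$.
- Orthonormal vectors $z_1,z_2,\dots$
- Coefficient vectors $e_{ij}\in\mathbb R^\nu$, padded with zeros when $\nu$ grows. The space $E_i$ is the orthogonal complement in $\mathbb R^\nu$ of those $e_{ij}$ that have been *registered*.

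An *update* does three things. It moves the first point of every nonempty queue into the corresponding $Q_i$. It registers all unregistered vectors $e_{ij}$, of which there is at most one for each $i$. Finally, it appends $4b$ columns to $X$, chosen as in the proof of Lemma 3.2.

**Algorithm 3.1** (resisting oracle). *Put $Z_0:=\mathbb R^n$. For $j=1,\dots,k$ perform the following round.*

1. *Perform one update, and then further updates as long as more than $m/4$ queues are nonempty. Let $Z_j$ be the subspace given by Lemma 2.6 for the present data, with $\Gamma=(\Lambda/800)^2$.*
2. *Choose a unit vector $z_j\in Z_{j-1}\cap Z_j$ orthogonal to $z_1,\dots,z_{j-1}$ and to the columns of $X$.*
3. *If $j\ge2$, install link $j-1$.*
4. *Answer the next $\lfloor m/2\rfloor$ calls according to (7), using only the links installed so far. Put each contact point into the queue of its component. Let $J_j$ be the set of indices whose queues are now empty.*

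*After round $k$, let $U$ be the space of all vectors in $Z_k$ orthogonal to $z_1,\dots,z_k$ and to the columns of $X$. Choose any unit vector $z_{k+1}\in U$ and install link $k$.*

*To install link $j$, apply Lemma 2.6 to $z=z_j-z_{j+1}$ and $J=J_j$, with the data that defined $Z_j$. This gives*

$$w_{ij}=\alpha_{ij}(z_j-z_{j+1})+Ve_{ij}\qquad\forall i\in J_j.$$

*For $i\notin J_j$, set $\alpha_{ij}=0$, $e_{ij}=0$ and $w_{ij}=0$.*

**Lemma 3.2.** *The columns of $X$ can be chosen so that Algorithm 3.1 is well-defined, $\dim U\ge n/2$, and the following statements hold for every choice of $z_{k+1}$.*

*(a) All replies are correct for the final instance (7).*

*(b) $\frac1m\sum_{i=1}^mw_{ij}=(z_j-z_{j+1})/\Lambda$ for $j=1,\dots,k$.*

*(c) $\|\sum_{j=1}^k\beta_jw_{ij}\|\le\frac72\|\beta\|$ for all $i$ and all $\beta\in\mathbb R^k$.*

*(d) There is $x^\circ$ with $\|x^\circ\|\le2\sqrt{k+1}$, $\langle z_1,x^\circ\rangle=1$ and $\langle w_{ij},x^\circ\rangle=0$ for all $i,j$.*

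*(e) The vector $z_1$ and all $w_{ij}$ lie in $U^\perp+\mathbb Rz_{k+1}$.*

*Proof.* At most $km/2$ points enter the queues. Every update other than the first of its round removes more than $m/4$ of them. So there are at most $3k$ updates, and at all times

$$\dim Q_i\le3k\le n/512,\qquad\nu\le12kb\le48pk\le0.03\,n.$$

At the end of round $j$, at most $m/4+m/2$ queues are nonempty, so $|J_j|\ge m/4$. Since $\dim Z_j\ge3n/4$ and $\nu+k\le n/4$, step 2 is possible and $\dim U\ge n/2$. For well-definedness it remains to guarantee the hypothesis on the maps $T_{il}$.

We choose the columns by the method of conditional expectations [16]. For a fixed pair $(i,l)$, the changes of $Q_i,Q_l,E_i,E_l$ in one update amount to four elementary changes of $T_{il}$. Split the update into four *substeps*. In each substep every map $T_{il}$ undergoes one of its four changes, after which a common block of $b$ columns is appended to $X$. Put $W_{il}:=36n\,T_{il}T_{il}^T$. If the new block is Gaussian, then appending it adds a term $GG^T$, with Gaussian $G$, to $W_{il}$.

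Let $s\le s_*:=12k$ be the number of completed substeps, and let $z_1,\dots,z_j$ be the vectors chosen so far. Let $x^\circ$ be the least norm solution of

$$X^Tx=0,\qquad\langle z_1,x\rangle=\dots=\langle z_j,x\rangle=1.$$

Consider the three nonnegative potentials

$$\Pi_1:=\frac1{\mathrm e\,s_*^2m^2}\sum_{i,l}\sum_{r=0}^{s_*-s}\Psi_r(W_{il}),\qquad\Pi_2:=\frac{\|x^\circ\|^2+k+1-j}{(k+1)(1+2/n)^\nu},\qquad\Pi_3:=\frac{\mathbb E\|[X,G']\|}{2\sqrt n},$$

where $G'$ is a Gaussian matrix with $bs_*-\nu$ columns. Initially each of them is at most $1$. For $\Pi_1$ this is Lemma 2.5(ii). For $\Pi_3$ it follows from the bound $\sqrt n+\sqrt{n'}$ on the expected norm of a Gaussian $n\times n'$ matrix [8].

Suppose that the block in the next substep were Gaussian. Then the expectation of $\Pi_1$ would not exceed its present value, by Lemma 2.5(i), and that of $\Pi_3$ would equal its present value. For $\Pi_2$, add the columns one at a time. Let $v$ be a Gaussian column and $v'$ its part orthogonal to the span of the earlier columns and $z_1,\dots,z_j$. This span contains $x^\circ$ and has dimension at most $n/4$. The new equation increases $\|x^\circ\|^2$ by $\langle v,x^\circ\rangle^2/\|v'\|^2$. Numerator and denominator are independent, so the expected increase is at most

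$$\frac{\|x^\circ\|^2}{3n/4-2}\le\frac{2\|x^\circ\|^2}n.$$

Hence $\Pi_2$ would not increase in expectation either.

Consequently there is a block for which $\Pi_1+\Pi_2+\Pi_3$ does not increase, and the oracle appends such a block. Choosing a new vector $z_j$ replaces $x^\circ$ by the orthogonal sum $x^\circ+z_j$ and changes no potential. Thus every potential stays at most $3$.

From $\Pi_1\le3$, all $W_{il}$ are nonsingular after each update. Jensen's inequality gives

$$\frac1{m^2}\sum_{i,l}\operatorname{tr}(T_{il}T_{il}^T)^{-1}\le36n\,(3\mathrm e\,s_*^2)^{1/p}\le43200\,k^{2/p}n\le\Gamma n.$$

This is (4), so the algorithm is well-defined. From $\Pi_3\le3$ we get $\|V\|\le1$. From $\Pi_2\le3$ we get, at the end, $\|x^\circ\|^2\le3\mathrm e^{0.06}(k+1)\le4(k+1)$.

We now verify the five statements. When link $j$ is installed, all earlier contact points of a component $i\in J_j$ lie in the space $Q_i$ that was used to define $Z_j$. They are therefore orthogonal to $w_{ij}$. The new summand in (7) is nonnegative, and it vanishes together with its gradient at these points. By Definition 2.2 the earlier replies remain correct, which proves (a). Statement (b) is part of Lemma 2.6. Statements (d) and (e) follow from the form of $w_{ij}$.

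For (c), note that $e_{ij}$ is created in round $j+1$ and registered at the start of round $j+2$, if these rounds exist. Hence $e_{ij}\perp e_{ij'}$ whenever $|j-j'|\ge2$. Separating even and odd indices gives $\|\sum_j\beta_je_{ij}\|\le\sqrt2\|\beta\|$. Also $\|\sum_j\beta_j\alpha_{ij}(z_j-z_{j+1})\|\le2\|\beta\|$. Since $\|V\|\le1$, statement (c) follows. □

**Theorem 3.3.** *Let $m\ge2$ and $n\ge1600\,pk$. Every deterministic algorithm that makes at most $k\lfloor m/2\rfloor$ calls has error at least $10^{-8}k^{-1-1/p}$ on some instance of Problem 2.1.*

*Proof.* By adding irrelevant calls, we may assume that exactly $k\lfloor m/2\rfloor$ calls are made. Put

$$\gamma:=\frac1{4\sqrt{k+1}},\qquad\delta:=\frac\gamma{4k\Lambda},\qquad\Delta:=\frac\gamma{32\sqrt k\,\Lambda}\ge10^{-8}k^{-1-1/p}.$$

Run Algorithm 3.1 with $\omega=0$ and with $\chi,\phi$ chosen so that the components (7) are

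$$h_i(x):=\frac1{8\sqrt k}\Big(\frac1\Lambda(\gamma-\langle z_1,x\rangle)_++\sum_{j=1}^k(\langle w_{ij},x\rangle-\delta)_+\Big).\tag{8}$$

By Lemma 3.2(c), each $h_i$ is $\frac12$-Lipschitz continuous. Let $\bar h$ be their average. By (d), $\|\gamma x^\circ\|\le\frac12$ and $\bar h(\gamma x^\circ)=0$. Using $t_+\ge t$ and (b), we obtain a telescoping sum and

$$\bar h(x)\ge\frac1{8\sqrt k}\Big(\frac{\gamma-\langle z_{k+1},x\rangle}\Lambda-k\delta\Big).$$

In particular,

$$\langle z_{k+1},x\rangle\le\gamma/2\quad\Longrightarrow\quad\bar h(x)\ge\Delta.\tag{9}$$

The output $\hat x$ is determined by the replies, all of which are given before $z_{k+1}$ is chosen. Choose $z_{k+1}\in U$ orthogonal to $\hat x$. By (a), the algorithm returns $\hat x$ on the final instance. By (9), its error is at least $\Delta$. □

**Corollary 3.4.** *There are absolute constants $c,\varepsilon_0,n_0>0$ such that, for $m\ge2$, $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*

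$$N(m,n,\varepsilon)\ge c\,m\min\Big\{\frac1\varepsilon,\frac n{\log n}\Big\}.$$

*If $\varepsilon\le n^{-2}$, then $N(m,n,\varepsilon)\ge c\,mn$.*

*Proof.* For the first bound take $p=\lceil\log n\rceil$ and $k=\lfloor\min\{10^{-9}/\varepsilon,\ n/(1600p)\}\rfloor$, and use $k^{1/p}\le\mathrm e$. For the second take $p=1$ and $k=\lfloor10^{-5}n\rfloor$. □

**Remark 3.5.** The functions (8) are nonnegative and have a common zero in $B$. Hence Theorem 3.3 also holds for minimizing $\max_if_i$.

## 4 A lower bound for high accuracy

We now recover the factor $\log(1/\varepsilon)$. As in the classical argument for one function [14], we hide a small copy of a hard problem in a region that the algorithm has not visited. In our case the copy must be inserted into every component.

Call an instance of Problem 2.1 *normalized* if $0\le f_i(0)\le1$ for all $i$. Call a pair $(N,\eta)$ *hard* if every deterministic algorithm with at most $N$ calls has error at least $\eta$ on some normalized instance.

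**Lemma 4.1.** *Let $n\ge1600$, $2\le m\le n^n$ and $N_0:=\lfloor n/1600\rfloor\lfloor m/2\rfloor$. If $(N,\eta)$ is hard, then so is $(N+N_0,\ n^{-30}\eta)$.*

*Proof.* Fix an algorithm with $N+N_0$ calls. Take $p=1$ and $k=\lfloor n/1600\rfloor$, and keep the notation of the proof of Theorem 3.3. Then $\Delta\ge n^{-3}$ and $\gamma/2\ge n^{-1}$. Answer the first $N_0$ calls by Algorithm 3.1 with the components

$$g_i(x):=\Delta\sqrt{1+\|x\|^2}+h_i(x).$$

They are $\frac34$-Lipschitz continuous and satisfy $0\le g_i(0)\le1$.

*Step 1: a minimizer far from all contact points.* For any choice of $z_{k+1}$, the average $\bar g$ has a unique minimizer $x^*$ on $\mathbb R^n$. Comparison with $\gamma x^\circ$ gives $\bar g(x^*)\le\Delta\sqrt{5/4}$. Hence $\|x^*\|\le\frac12$ and $\bar h(x^*)<\Delta$. By (9), $\langle z_{k+1},x^*\rangle>\gamma/2$.

By Lemma 3.2(e), projecting onto $U^\perp+\mathbb Rz_{k+1}$ leaves $\bar h$ unchanged, and it does not increase the norm. So $x^*$ lies in this subspace, that is,

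$$P_Ux^*=\langle z_{k+1},x^*\rangle z_{k+1}.\tag{10}$$

There are at most $mk\le n^{n+1}$ contact points $q$. We claim that some unit vector of $U$ has distance at least $n^{-6}$ from all the subspaces $\mathbb RP_Uq$. Otherwise the unit ball of $U$ would be covered by $n^{n+1}$ cylinders of length $2$ and radius $n^{-6}$. Let $d:=\dim U$, so that $d-1\ge n/3$. Each cylinder has at most $2\sqrt d\,n^{-6(d-1)}\le2n^{1-2n}$ times the volume of the ball, so such a covering is impossible.

Choose $z_{k+1}$ to be such a vector. By (10), every contact point has distance at least $\rho:=n^{-7}$ from $x^*$. The same holds for the origin, since $\|x^*\|>\gamma/2$.

*Step 2: inserting an arbitrary instance.* Choose $s_i\in\partial g_i(x^*)$ with $\sum_is_i=0$, and put $\ell_i(x):=g_i(x^*)+\langle s_i,x-x^*\rangle$. Then $g_i(x)-\ell_i(x)\le2\|x-x^*\|$ for all $x$.

The function $\sqrt{1+\|\cdot\|^2}$ is $\frac13$-strongly convex on $B$. Thus $g_i-\ell_i\ge\Delta\rho^2/6$ on the sphere of radius $\rho$ about $x^*$. By convexity,

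$$g_i(x)-\ell_i(x)\ge\frac{\Delta\rho}6\|x-x^*\|\qquad\text{whenever }\|x-x^*\|\ge\rho.\tag{11}$$

Put $\sigma:=n^{-11}$ and $r:=n^{-19}$. For any normalized instance $(\tilde f_i)$ define

$$\varphi_i(x):=\ell_i(x)+3r+\sigma r\,\tilde f_i\Big(\frac{x-x^*}r\Big),\qquad f_i:=\max\{g_i,\varphi_i\}.\tag{12}$$

The functions $f_i$ are convex and 1-Lipschitz continuous. Note that $-\|u\|\le\tilde f_i(u)\le1+\|u\|$. This has two consequences.

- If $\|x-x^*\|\le r$, then $\varphi_i(x)\ge\ell_i(x)+2r\ge g_i(x)$, so $f_i(x)=\varphi_i(x)$.
- If $\|x-x^*\|\ge\rho$, then $\varphi_i(x)-\ell_i(x)\le4r+\sigma\|x-x^*\|\le2\sigma\|x-x^*\|$. Since $2\sigma<\Delta\rho/6$, inequality (11) gives $\varphi_i(x)<g_i(x)$.

Thus $f_i\ge g_i$, with equality near the origin and near all contact points. The instance $(f_i)$ is therefore normalized, and the first $N_0$ replies are correct for it, whatever $(\tilde f_i)$ is.

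*Step 3: the remaining calls.* Let $\mathcal T_i$ denote the map $\tilde f_i\mapsto f_i$ given by (12), defined on all convex functions. If $\pi$ is a probe, then so is

$$\tilde f\mapsto\big(\pi(\mathcal T_i\tilde f)-x^*\big)/r.$$

Indeed, $\mathcal T_i$ preserves order, and $(\mathcal T_i\tilde f)(x)$ depends on $\tilde f$ only through $\tilde f((x-x^*)/r)$. The reply to this probe for $\tilde f_i$ determines the reply to $(i,\pi)$ for $f_i$, by the subdifferential rule for a maximum.

The remaining part of the algorithm, with its output $\hat x$ replaced by $\hat u:=(\hat x-x^*)/r$, is therefore a deterministic algorithm with $N$ calls for $(\tilde f_i)$. Choose a normalized instance, with average $\tilde F$, on which its error is at least $\eta$. The average of the $\ell_i$ is the constant $\bar g(x^*)$, and $x^*+rB\subseteq B$. Consequently,

$$F(\hat x)\ge\bar g(x^*)+3r+\sigma r\tilde F(\hat u),\qquad\min_BF\le\bar g(x^*)+3r+\sigma r\min_B\tilde F.$$

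The error of the original algorithm is thus at least $\sigma r\eta=n^{-30}\eta$. □

**Theorem 4.2.** *There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$, $2\le m\le n^n$ and $0<\varepsilon\le n^{-2}$,*

$$c\,\frac{mn\log(1/\varepsilon)}{\log n}\ \le\ N(m,n,\varepsilon)\ \le\ C\,mn\log(1/\varepsilon).$$

*The same bounds hold if only values and subgradients may be requested.*

*Proof.* The upper bound is (2). The pair $(0,1)$ is hard: take $f_i=\langle u,\cdot\rangle$ for a unit vector $u$ orthogonal to the output. By Lemma 4.1, the pair $(tN_0,n^{-30t})$ is hard for every integer $t\ge0$.

If $\varepsilon<n^{-30}$, let $t$ be the largest integer with $n^{-30t}>\varepsilon$. Then $t\ge\log(1/\varepsilon)/(60\log n)$, and the lower bound follows. For $n^{-30}\le\varepsilon\le n^{-2}$ it follows from the second statement of Corollary 3.4. □

## 5 Applications

### 5.1 Least squares

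The conclusion of [4] raises the question of whether differentiable components permit better estimates. For deterministic algorithms, our construction shows how far such estimates can go.

Define $N_{\rm quad}(m,n,\varepsilon)$ like $N(m,n,\varepsilon)$, but for quadratic components with $0\preceq\nabla^2f_i\preceq\mathrm{Id}$ in place of Lipschitz components. The accelerated gradient method [15] needs $O(m/\sqrt\varepsilon)$ calls, and $m(n+1)$ calls determine all components exactly.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0,n_0>0$ such that, for $m\ge2$, $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*

$$N_{\rm quad}(m,n,\varepsilon)\ge c\,m\min\Big\{\frac1{\sqrt\varepsilon},\frac n{\log n}\Big\}.$$

*If $\varepsilon\le n^{-3}$, then $c\,mn\le N_{\rm quad}(m,n,\varepsilon)\le m(n+1)$. The lower bounds hold even for consistent linear least squares problems.*

*Proof.* Run Algorithm 3.1 with $\gamma=1/(4\sqrt{k+1})$ and

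$$f_i(x)=\frac1{32}\Big(\frac1{\Lambda^2}(\gamma-\langle z_1,x\rangle)^2+\sum_{j=1}^k\langle w_{ij},x\rangle^2\Big).$$

Choose $z_{k+1}\perp\hat x$. Lemma 3.2(c) gives $\nabla^2f_i\preceq\mathrm{Id}$, and (d) gives $F(\gamma x^\circ)=0$. By (b), Jensen's inequality and the Cauchy–Schwarz inequality,

$$F(\hat x)\ge\frac1{32\Lambda^2}\Big((\gamma-\langle z_1,\hat x\rangle)^2+\sum_{j=1}^k\langle z_j-z_{j+1},\hat x\rangle^2\Big)\ge\frac{\gamma^2}{32\Lambda^2(k+1)}\ge10^{-14}k^{-2-2/p}.$$

For the first statement take $p=\lceil\log n\rceil$ and $k=\lfloor\min\{10^{-8}/\sqrt\varepsilon,\ n/(1600p)\}\rfloor$. For the second take $p=2$ and $k=\lfloor10^{-5}n\rfloor$. □

### 5.2 The role of random sweeping

Apply [4, Algorithm 3.2] to the components $f_i/m$, with the Euclidean mirror map on $B$, starting point $0$ and sweeping probabilities $p_i=1/m$. One sweep then costs one subgradient evaluation on average. With $L_i=1/m$, the two constants arising in the proof of [4, Theorem 3.3], before they are estimated further, are $\sum_iL_i^2/p_i=1$ and $(\sum_iL_i)^2=1$. The ergodic average therefore has expected error at most $\varepsilon$ after $O(\varepsilon^{-2})$ expected evaluations, the usual rate of stochastic subgradient methods.

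Take $\varepsilon=n^{-2}$. Random sweeping needs $O(n^4)$ evaluations, which for $m\gg n^4$ is a vanishing fraction of one pass through the components. By Corollary 3.4, every deterministic algorithm needs $\Omega(n)$ full passes in the worst case. This remains true with unlimited memory and computation, adaptive ordering of the components and arbitrary Bregman proximal steps.

## 6 Conclusion

We have shown that non-incremental algorithms are nearly optimal among all deterministic algorithms for sums of convex functions, also when the number of components far exceeds the dimension. The bounds are sharp up to constants for Lipschitz components when $\varepsilon\ge(\log n)/n$, and for quadratic components when $\varepsilon\ge(\log n)^2/n^2$ or $\varepsilon\le n^{-3}$.

For Lipschitz components, a factor $\log n$ remains open at high accuracy, and a factor of at most $\log^2n$ in the intermediate range. The assumption $m\le n^n$ enters only through the covering argument in Lemma 4.1. We have not tried to optimize the absolute constants.
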